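# A ballot theorem for manipulating Top Trading Cycles in random markets

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents own several goods, Top Trading Cycles (TTC) can be manipulated, but finding a manipulation is hard in the worst case, even when parameterized by the endowment size $k$. We ask how many of her favourite goods a fully informed agent with lexicographic preferences can obtain in a typical market. We assume that her $k$ favourite goods belong to others, and that the others' value vectors for these goods and for her own are independent draws from one distribution with atomless marginals. The rest of the market is arbitrary.

If she is truthful, she obtains an initial segment of her ranking of expected length $(1+o(1))\sqrt{\pi k/2}$. By reordering her top $s\le k$ goods, she can obtain all of them with probability at least $1-s/(k+1)$, which raises the expected length to at least $k/2$. This bound is sharp, and a suitable order can be found in fixed parameter tractable time. Moreover, with probability $1-O(e^{-c\sqrt k})$ she benefits from moving a single good up her ranking. Such a misreport can be found in polynomial time.

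## 1 Introduction

Employees who swap shifts exchange indivisible goods without payments, and each of them usually brings more than one. In such markets no rule is at once efficient, individually rational and strategy-proof [18]. Under lexicographic preferences, Gale's Top Trading Cycles (TTC) has the first two properties, and computational hardness has been offered as a substitute for the third. Finding a beneficial misreport is $\mathbf{NP}$-hard [10]. Phan and Purcell [14] proved that it is $\mathbf{W}[1]$-hard when parameterized by the endowment size $k$, and later strengthened this to $\mathbf{W}[P]$-hardness [15].

The liar in the reduction of [14] works hard for a small reward. She spends all but two of her goods on goods that she does not want, in order to secure her first and second choices. How far down her ranking can a liar get in a market that was not designed against her, and how much must she compute?

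Call an agent's *streak* the largest $s$ such that she receives all of her $s$ favourite goods. We study markets in which her $k$ favourites belong to others and only $2k$ goods need be random, namely these favourites and her own goods. Their value vectors are drawn independently from any one distribution with atomless marginals. The other agents' tastes may therefore be correlated in any way. In every such market we prove the following.

1. Truth gives an expected streak of $(1+o(1))\sqrt{\pi k/2}$. The best reordering of her favourites gives a streak that stochastically dominates the uniform distribution on $\{0,\dots,k\}$. When the other agents share one ranking, no report improves on that distribution (Theorem 7).
2. With $\lceil k^3e^{8s^2/k}\rceil$ runs of TTC, she finds a report with streak at least $s$ with probability at least $1-14s/k$ (Proposition 8).
3. With $O(k^2)$ runs of TTC, she finds a beneficial misreport with probability $1-O(e^{-c\sqrt k})$ (Theorem 9).

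For example, when $k=100$ a truthful agent receives her top 30 goods with probability below 3%. A liar can do so with probability above 70%, and needs no unwanted goods to do it. None of these bounds depends on the size of the market.

The difficulty is that each trade changes which cycles form afterwards, so a good has no fixed deadline by which it must be claimed. We show that this dependence can only raise the liar's chance of a long streak. The event that a given order succeeds is a Cartesian product, and a union of products is smallest when their sides are nested. The nested case is the classical ballot problem.

### Related Literature

Our work touches two subjects: TTC in random markets, and the ease of manipulation.

TTC was introduced for agents with one good each [16, 17]. Its behaviour under random preferences was analysed by Frieze and Pittel [9] and Knuth [11], and recently, with priorities, by Che and Tercieux [6]. Leshno and Lo [12] describe TTC through cutoffs on priorities; our cutoffs are on values. In all of these settings TTC is strategy-proof. Our formula for the truthful streak is in the spirit of the equivalence between TTC from random endowments and random serial dictatorship [1, 11]. That equivalence concerns one report at a time, whereas a liar compares many reports in the same market.

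For multiple endowments, the hardness results [10, 14, 15] concern the worst case. It is also known that, under lexicographic preferences, an agent never gains by dropping another agent's good to the bottom of her ranking [2, 7]. We know of no earlier average-case analysis of beneficial misreports under TTC. In voting, worst-case hardness was met by theorems showing that manipulation is easy on average [8, 13]. The idea of claiming threatened goods early is familiar from drafts and picking sequences [4, 5], where the order of play is fixed independently of the reports. Our two classical tools are compression (see, for example, [3]) and the ballot theorem of Takács [19].

## 2 Preliminaries

Let $N$ be a finite set of agents and $\mathcal O$ a set of $n$ goods, each with one owner. Agent 1 is the potential liar. She owns a set $\omega_1$ of $k$ goods, and her true ranking begins $t_1,t_2,\dots,t_k$. Her preferences are *lexicographic*: of two bundles, she prefers the one containing the best good in their symmetric difference. In particular, a longer streak means a better bundle. The other agents' rankings are fixed before she reports, and she knows them. A misreport is *beneficial* if it gives her a better bundle than the truth does.

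**Top Trading Cycles.** Each good still present points to its owner's favourite present good. We choose a cycle, give the owner of each good on it the good to which it points, remove the cycle, and repeat. This is the housing market algorithm with one copy of the owner for each good. Hence the order in which cycles are removed does not affect the outcome [16, 17].

For instance, let $\omega_1=\{x_1,x_2\}$, and let the owners of $t_1$ and $t_2$ both rank the goods $x_1,t_2,x_2,t_1$. A truthful agent 1 trades $x_1$ for $t_1$, after which the owner of $t_2$ keeps it. If she ranks $t_2$ first, she obtains both goods.

**Random markets.** Each good $g$ has a *value* $v(g)\in\mathbb R^{N\setminus\{1\}}$, and agent $b\neq1$ ranks the goods by decreasing $v_b$. A *random market* is one in which:

- the owners and agent 1's ranking are fixed, and $t_1,\dots,t_k\notin\omega_1$;
- the *random goods*, those in $\omega_1\cup\{t_1,\dots,t_k\}$, have independent values with a common law $\mu$ whose one-dimensional marginals have no atoms;
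- all other goods have arbitrary fixed values, without ties.

Ties then have probability zero, and we ignore them. By conditioning, our results also cover markets in which every good is drawn independently from $\mu$. These include independent uniform rankings, a common uniform ranking, and common values with private noise. If agent 1's ranking is itself uniform and independent of the values, then $t_1,\dots,t_k\notin\omega_1$ with probability at least $1-k^2/n$.

**Turns and queries.** A *list* is a sequence $\sigma=(g_1,\dots,g_m)$ of $m\le k$ distinct goods outside $\omega_1$. To report $\sigma$ is to report a ranking that begins with it. The *run* of $\sigma$ is the initial part of TTC, carried out in $m$ *turns* as follows.

> Turn $i$: while $g_i$ is present, follow pointers from $g_i$ until a good repeats, and remove the cycle found.

During turn $i$, all of agent 1's goods point to $g_i$. If the walk reaches one of them, she receives $g_i$ and the turn ends. She therefore gives up at most one good per turn. Following a pointer from a good of an agent $b\ne1$ is a *query* to $b$, and the good pointed to is the *answer*.

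**Observation 1.** *Every answer is removed during the turn in which it is given, and does not go to agent 1. Thus agent 1 receives $g_i$ if and only if $g_i$ is never an answer.*

Indeed, removing a cycle leaves the earlier part of the walk intact. So an answer stays on the walk until it is removed, and the last cycle of the turn contains the whole walk. If $g_i$ is itself an answer in turn $i$, the cycle closes without agent 1.

**Cutoffs and hidden goods.** The *cutoff* $\kappa_b$ of an agent $b\neq 1$ is her value for her latest answer, or $+\infty$ before her first query. Cutoffs never increase. Using the cutoffs at the end of turn $i$, put
$$Q_i=\{x: x_b<\kappa_b\text{ for all }b\ne1\}.$$
Then $Q_0\supseteq Q_1\supseteq\cdots$, where $Q_0$ is the whole space.

For $H\subseteq\{g_1,\dots,g_m\}$, the run with $H$ *hidden* is the run in which the other agents ignore $H$ when answering. It does not depend on the values of $H$, and agent 1 receives all of $H$ in it. We write $Q_i^H$ for its sets $Q_i$.

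**Observation 2.** *Reporting $\sigma$ gives agent 1 all of $H$ if and only if $v(g_i)\in Q_i^H$ for every $g_i\in H$. In that case the real and hidden runs coincide.*

*Proof.* Suppose the condition holds. A hidden good present during turn $j$ is some $g_i$ with $i\ge j$, so its value lies in $Q_j^H$. At every query of that turn it is therefore worse than the answer. By induction the two runs coincide.

Conversely, suppose she receives all of $H$. No good of $H$ is an answer, so the runs coincide. Each $g_i\in H$ is present and passed over at every query of the first $i$ turns. Hence $v(g_i)\in Q_i^H$. ∎

**Symmetry.** Consider any deterministic procedure that learns about the values only by asking agents for their favourite good in a specified set. Call a random good *untouched* if it has belonged to every set so far and has never been the answer.

**Observation 3.** *Given the answers so far, all untouched goods in the next set are equally likely to be the next answer.*

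Exchanging the values of two such goods preserves the joint law and all earlier answers, and it exchanges the two events in question.

## 3 The Main Result

We need three lemmas. The first shows that, although the sets $Q_i$ depend on the whole market, the rate at which they shrink can be controlled without knowing it.

**Lemma 4.** *Fix a list, a hidden set $H$, and the values of all goods outside $\omega_1$. Condition on the answers of the first $i-1$ turns and on their values, and suppose that agent 1 has $r$ goods left. Then $\mu(Q_i^H)/\mu(Q_{i-1}^H)$ is distributed as*
$$\max(\beta,U_1,\dots,U_r),$$
*where the $U_j$ are independent and uniform on $[0,1]$, and $\beta\in[0,1]$ is determined by the conditioning. If $g_i\in H$, then $\beta=0$.*

*Proof.* The first $i-1$ turns are unchanged exactly when the values of her $r$ remaining goods stay in $Q_{i-1}^H$. These values are therefore conditionally independent, with law $\mu(\cdot\mid Q_{i-1}^H)$.

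Perform turn $i$ with those $r$ goods deleted. This gives a deterministic finite sequence of queries. If $g_i$ is hidden, the walk can never return to it, so eventually its owner has no visible good to name. In that case set the owner's cutoff to $-\infty$ and stop.

Now let each query lower its cutoff continuously, one query after another. We obtain a decreasing family of sets $Q(u)$, $0\le u\le1$, with $Q(0)=Q_{i-1}^H$. The function
$$\varphi(u)=\mu(Q(u))/\mu(Q(0))$$
is continuous, because the marginals of $\mu$ have no atoms. Put $\beta=\varphi(1)$. This is zero if $g_i\in H$.

Restore the $r$ goods. The turn proceeds as before until a queried agent prefers one of them to her former answer. She then names the best of them, and the turn ends. Thus $Q_i^H=Q(u^*)$, where $u^*$ is the first time that one of the $r$ values leaves $Q(u)$, or $u^*=1$ if none does.

Each value independently remains in $Q(u)$ with probability $\varphi(u)$. By continuity, $\varphi$ evaluated at its exit time, capped at 1, has the law of $\max(\beta,U_j)$. Taking the maximum over the $r$ goods proves the lemma. ∎

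From now on $\xi_1,\dots,\xi_s$ are independent uniform variables on $[0,1]$, independent of everything else. Their order statistics are $\xi_{(1)}<\dots<\xi_{(s)}$. The next lemma is a standard compression argument.

**Lemma 5.** *Let $X_1,\dots,X_s$ be independent. Suppose that $\Pr(X_j\notin A_{\sigma,j})\le y_{\sigma,j}$ for all $j$ and all $\sigma$ in a finite index set. Then*
$$\Pr(\exists\sigma\ \forall j:\ X_j\in A_{\sigma,j})\ \ge\ \Pr(\exists\sigma\ \forall j:\ \xi_j>y_{\sigma,j}).$$

*Proof.* Replace the conditions on $X_j$ by those on $\xi_j$, one coordinate at a time. At step $j$, condition on all other coordinates, and consider the indices $\sigma$ whose conditions on those coordinates hold. If there are none, the conditional probability is zero both before and after the step. Otherwise let $y$ be the least $y_{\sigma,j}$ among them. The conditional probability is at least $(1-y)^+$ before the step and exactly $(1-y)^+$ after it. ∎

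Takács's ballot theorem [19] states that, for exchangeable non-negative integer random variables $Z_1,\dots,Z_s$ with sum $Z$,
$$\Pr(Z_1+\dots+Z_i<i\text{ for all }i\le s\mid Z)=(1-Z/s)^+.$$
We use it in the following form.

**Lemma 6.** *Let $0=Y_0\le Y_1\le\dots\le Y_s$ have exchangeable increments. Then*
$$\Pr(\xi_{(i)}>Y_i\text{ for all }i\le s)=\mathbb E(1-Y_s)^+.$$

*Proof.* Condition on $Y_s=y$, which preserves exchangeability. If $y\ge1$, the probability is zero. Otherwise let $Z_i$ count the $\xi_j$ in $(Y_{i-1},Y_i]$. These counts are exchangeable, and their sum has mean $sy$. Finally, $\xi_{(i)}>Y_i$ if and only if $Z_1+\dots+Z_i<i$. ∎

**Theorem 7.** *The following hold in every random market, for $1\le s\le k$.*

*(a) The truthful streak is at least $s$ with probability*
$$\prod_{d=1}^{s}\frac{k-s+d}{k-s+2d}\ \le\ \exp\Big(-\frac{s(s+1)}{2(k+s)}\Big).$$
*Its mean is $(1+o(1))\sqrt{\pi k/2}$ as $k\to\infty$.*

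*(b) With probability at least $1-\frac{s}{k+1}$, reporting $t_1,\dots,t_s$ in some order gives agent 1 all of them. Hence the longest streak over all orders of $t_1,\dots,t_k$ has mean at least $k/2$.*

*(c) If the other agents almost surely share one ranking, then the probability that any report at all gives a streak of at least $s$ is exactly $1-\frac{s}{k+1}$.*

*Proof.* Let $T=\{t_1,\dots,t_s\}$, and fix the values outside $\omega_1\cup T$. For each order $\sigma=(g_1,\dots,g_s)$ of $T$, let $Q_i^\sigma$ be the sets in the run of $\sigma$ with all of $T$ hidden. Put $Y_i^\sigma=1-\mu(Q_i^\sigma)$. These are functions of the values of $\omega_1$ alone. By Observation 2, the order $\sigma$ wins all of $T$ exactly when
$$v(g_i)\in Q_i^\sigma\quad\text{for all }i\le s.\tag{1}$$

By Lemma 4, $1-Y_i^\sigma=R_1\cdots R_i$, where the $R_j$ are independent and $R_j$ has the law of the maximum of $k-j+1$ independent uniform variables. Consequently, for every fixed $\sigma$,
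$$(Y_1^\sigma,\dots,Y_s^\sigma)\text{ has the law of }(Y_1,\dots,Y_s),\tag{2}$$
where $Y_1<\dots<Y_k$ are the order statistics of $k$ independent uniform variables.

(a) By (1), any fixed order succeeds with probability
$$\mathbb E\prod_{i=1}^s(1-Y_i^\sigma)=\prod_{j=1}^s\mathbb E\,R_j^{\,s-j+1}=\prod_{j=1}^s\frac{k-j+1}{k+s-2j+2}.$$
Substituting $d=s-j+1$ gives the stated product. Its $d$th factor is at most $e^{-d/(k+s)}$, which gives the inequality.

For $s=\lceil x\sqrt k\rceil$, the product tends to $e^{-x^2/2}$ and is at most $e^{-x^2/4}$. By dominated convergence, the mean streak divided by $\sqrt k$ tends to $\int_0^\infty e^{-x^2/2}\,dx=\sqrt{\pi/2}$.

(b) Given the values of $\omega_1$, condition (1) describes a Cartesian product in the independent values of $T$. Write $\xi(t_j)=\xi_j$. Applying Lemma 5 and then averaging over the values of $\omega_1$, we obtain
$$\Pr(\text{some order succeeds})\ \ge\ \Pr\big(\exists\sigma\ \forall i:\ \xi(g_i)>Y_i^\sigma\big).\tag{3}$$

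On the right, consider only the order that sorts $T$ by increasing $\xi$. It is a function of $\xi$, which is independent of the market, so (2) applies to it conditionally on $\xi$. Uniform order statistics have exchangeable increments. Lemma 6 therefore shows that the right side of (3) is at least
$$\Pr(\xi_{(i)}>Y_i\text{ for all }i\le s)=1-\mathbb EY_s=1-\frac{s}{k+1}.\tag{4}$$
The sum of these bounds over $s=1,\dots,k$ is $k/2$.

(c) Let $X$ be an initial segment of the common ranking, and fix any report. Suppose a cycle gives agent 1 a good of $X$. The good she gives up in that cycle is also in $X$. Indeed, either it is the same good, or another agent points to it, and the other agents point into $X$ while any of $X$ remains. So she receives at most $|\omega_1\cap X|$ goods of $X$.

To receive all of $T$, she therefore needs the $i$th best good of $\omega_1$ to precede the $i$th best good of $T$ in the common ranking, for every $i\le s$. These $k+s$ goods appear in uniformly random order, so this event has the probability in (4). Part (b) gives the matching lower bound. ∎

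Part (b) tolerates favourites that are more popular than agent 1's own goods. Suppose all the values remain independent, but $v(t_j)$ has a law $\nu_j\le\lambda\mu$. Then $v(t_j)$ lies outside $Q_i^\sigma$ with conditional probability at most $\lambda Y_i^\sigma$. The same proof gives the bound $1-\lambda s/(k+1)$.

Trying every order achieves (b) in time $k!\,n^{O(1)}$. At the cost of a constant factor in the failure probability, far fewer orders suffice.

**Proposition 8.** *In a random market, let $1\le s\le k$, and draw $\lceil k^3e^{8s^2/k}\rceil$ independent uniform orders of $t_1,\dots,t_s$. With probability at least $1-14s/k$, one of them gives agent 1 all $s$ goods.*

*Proof.* We may assume $14s<k$. Inequality (3) remains valid when $\sigma$ ranges only over the sampled orders. Say that $\sigma$ *fits* if $\xi(g_i)\ge2i/k$ for every $i$.

We first show that some sampled order is likely to fit. Apply Lemma 6 to the deterministic sequence $4i/k$. With probability $1-4s/k$, we have $\xi_{(i)}>4i/k$ for all $i$. Assume this, and generate a uniform order by giving random free positions to the goods in increasing order of $\xi$.

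The $i$th good needs a position at most $k\xi_{(i)}/2$. Either every position qualifies, or at least $k\xi_{(i)}/2-i\ge k\xi_{(i)}/4$ free positions do. So a uniform order fits with probability at least
$$W=\prod_{j=1}^s\min\Big(1,\frac{k\xi_j}{4s}\Big).$$
Direct integration gives $\mathbb E\,W^{-1/2}=(1+4s/k)^s\le e^{4s^2/k}$. By Markov's inequality, $W\ge k^{-2}e^{-8s^2/k}$ except with probability $1/k$. The probability that no sampled order fits is therefore at most
$$4s/k+1/k+e^{-k}\le6s/k.$$

Now condition on $\xi$ and the sample, and take the first order that fits. By (2), it violates the condition in (3) at $t_j$ with probability at most $\Pr(Y_{\lfloor k\xi_j/2\rfloor}\ge\xi_j)$. This requires fewer than $k\xi_j/2$ of $k$ uniform variables to fall below $\xi_j$. Chernoff's bound shows that its probability is at most $e^{-k\xi_j/8}$. Summing over $j$ and averaging over $\xi$ contributes at most $8s/k$. ∎

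The exponent has the right order for any collection of orders chosen independently of the values. Indeed, the proof of Theorem 7(a) shows that each fixed order succeeds with probability at most $e^{-s^2/(4k)}$.

## 4 A Polynomial-Time Manipulation

We do not know whether a streak of expected length $\Omega(k)$ can be achieved in polynomial time in every random market. If agent 1 only wants some beneficial misreport, which is the problem shown to be hard in [10, 14, 15], then the following algorithm is enough.

**Algorithm $\mathcal P$**

**Input:** The owners of the goods and the rankings of all agents.

**Output:** A beneficial misreport for agent 1, or "not found".

1. Run TTC on the true rankings.
2. For each $1\le i<j\le k$:
   - Modify agent 1's true ranking by moving $t_j$ immediately ahead of $t_i$.
   - Run TTC, and return the modified ranking if she prefers the result to her truthful bundle.
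3. Return "not found".

**Theorem 9.** *There are absolute constants $C,c>0$ such that, in every random market, Algorithm $\mathcal P$ returns a beneficial misreport with probability at least $1-Ce^{-c\sqrt k}$. It runs in time polynomial in the size of the input.*

*Proof.* We may assume that $k$ is large, and we do not optimise constants. Call an event *negligible* if its probability is $O(e^{-c'\sqrt k})$ for some absolute $c'>0$. We twice use the following consequence of Chernoff's bound.

> $(*)$ Suppose experiments are performed in sequence, and it is known before each one whether it is *eligible*. Suppose each eligible experiment succeeds with conditional probability at least $\gamma$. Then the probability that at least $u$ are eligible but fewer than $\gamma u/2$ of those succeed is at most $e^{-\gamma u/8}$.

Put $h=\lfloor\sqrt k\rfloor$, $\ell=\lfloor h/100\rfloor$ and $m=\ell h\le k/100$. The *honest run* is the run of $(t_1,\dots,t_m)$. Let $G$ be the set of goods that agent 1 receives in it, and call the other goods of this list *lost*.

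Divide the list into consecutive *blocks* $B_1,\dots,B_\ell$ of length $h$. Block $B_p$ *opens* at the end of turn $(p-1)h$. A *victim* is a lost good that is present when its block opens. A victim is *doomed* if agent 1 would still not receive it after moving it to the front of its block.

We will find a victim that is not doomed and whose promotion costs her nothing else in its block.

**Claim 10.** *Except on a negligible event, at least $\ell/80$ blocks contain a victim.*

*Proof.* We first bound the number of lost goods. Fix a set $D$ of $d=\lceil m/4\rceil$ goods of the list. Consider the answers in the honest run that are untouched members of $\omega_1\cup D$. There are at most $m+d\le2m$ of them. If all of $D$ is lost, then $d$ of them lie in $D$.

At least $k-m$ goods of $\omega_1$ are present and untouched throughout. By Observation 3, each of these answers lies in $D$ with conditional probability at most $d/(k-m)$. Summing over $D$, the probability that at least $d$ goods are lost is at most
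$$\binom md\binom{2m}d\Big(\frac d{k-m}\Big)^d\le\Big(\frac{8e^2}{99}\Big)^d,$$
which is negligible. If fewer than $m/4$ goods are lost, then at least $\ell/2$ blocks open with at least $h/2$ of their goods present. Call a block that opens in this way eligible.

Condition on the answers up to the opening of an eligible block $B_p$. If it has no victim, then the next $\lfloor h/4\rfloor$ answers from $\omega_1\cup B_p$ all lie in $\omega_1$. Before each of them, at least $h/4$ goods of $B_p$ are present and untouched. By Observation 3, this has probability at most
$$\Big(\frac k{k+h/4}\Big)^{\lfloor h/4\rfloor}=e^{-1/16}+o(1)<\frac{19}{20}.$$
Apply $(*)$ with $u=\ell/2$ and $\gamma=1/20$. ∎

**Claim 11.** *For every integer $d\ge1$, the probability that there are at least $d$ doomed victims is at most $99^{-d}$.*

*Proof.* Fix a set $D$ of $d$ goods of the list. Interrupt the honest run whenever a block opens. For each present $w\in D$ in that block, perform a *trial* turn in which agent 1 points to $w$, and then undo it. Observation 3 applies to this whole procedure.

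Suppose every member of $D$ is a doomed victim. Then no trial has an answer in $\omega_1$. Each $w\in D$ is an answer in its own trial, and it is not an answer in the honest run before that trial. So its first appearance as an answer is in some trial, and it is untouched until then. It follows that the first $d$ trial answers that are untouched members of $\omega_1\cup D$ all lie in $D$.

Suppose the first $i$ such answers lie in $D$. Until the next one, at most $d-i$ goods of $D$ are untouched, while at least $k-m$ goods of $\omega_1$ are present and untouched. The next such answer therefore exists and lies in $D$ with conditional probability at most $(d-i)/(k-m)$. Multiplying these bounds and summing over $D$ gives
$$\binom md\frac{d!}{(k-m)^d}\le\Big(\frac m{k-m}\Big)^d\le99^{-d}.\qquad∎$$

For a block $B_p$ that contains a victim, let $w_p$ be its first victim. Let $\sigma_p$ be the list $(t_1,\dots,t_{ph})$ with $w_p$ moved to the front of $B_p$. Call such a block *safe* if reporting $\sigma_p$ gives agent 1 all of $G\cap B_p$.

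**Claim 12.** *There is an absolute constant $\eta>0$ such that, except on a negligible event, at least $\eta\ell$ blocks are safe.*

*Proof.* Write $Q_i$ for the sets of the honest run. Let $Q'_p$ be the final set in the run of $\sigma_p$ with $G\cap B_p$ hidden. No good of $G$ is an answer in the honest run, so these two runs agree for their first $(p-1)h$ turns. Put $\delta=8h/k$. Call a block *regular* if it contains a victim and
$$\min\{\mu(Q_{ph}),\ \mu(Q'_p)\}\ge(1-\delta)\,\mu(Q_{(p-1)h}).$$

*Blocks with victims are regular.* Fix a list of length at most $m$ and a hidden set. Agent 1 always has $r\ge0.99k$ goods. By Lemma 4, the ratio $R$ of the measures after and before a turn satisfies
$$\mathbb E\big[R^{-k/2}\mid\text{earlier turns}\big]\le\frac r{r-k/2}<3.$$
By Markov's inequality, the product of $h$ given consecutive ratios is below $1-\delta$ with probability at most $3^h(1-\delta)^{k/2}\le3^he^{-4h}$.

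There are $\ell$ choices of a block, $h$ choices of a good to move to its front, and $2^h$ choices of a subset of it to hide. These choices include the honest run. The union bound gives $\ell h(6e^{-4})^h$, which is negligible. By Claim 10, at least $\ell/80$ blocks are therefore regular, except on a negligible event.

*Many regular blocks are safe.* Reveal $G$ and the values of all goods outside $G$. By Observation 2, for a fixed set $\Gamma$, we have $G=\Gamma$ exactly when both of the following hold:

- the honest run with $\Gamma$ hidden gives agent 1 nothing outside $\Gamma$;
- $v(t_i)\in Q_i^\Gamma$ for every $t_i\in\Gamma$.

The first condition and the sets $Q_i^\Gamma$ depend only on values outside $\Gamma$. Hence the revealed information determines the honest run. Given this information, the values $v(t_i)$ for $t_i\in G$ are independent, with laws $\mu(\cdot\mid Q_i)$.

Now reveal these values one block at a time, in the *reverse* order $B_\ell,\dots,B_1$. When $B_p$ opens, the goods of earlier blocks are gone, and the run defining $Q'_p$ ignores $G\cap B_p$. So $Q'_p$, and whether $B_p$ is regular, are known before the values of $G\cap B_p$ are revealed.

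If $B_p$ is regular, each $t_i\in G\cap B_p$ independently has $v(t_i)\notin Q'_p$ with conditional probability at most
$$\frac{\mu(Q_{(p-1)h}\setminus Q'_p)}{\mu(Q_{ph})}\le\frac\delta{1-\delta}\le2\delta.$$
All these values thus lie in $Q'_p$ with conditional probability at least $(1-2\delta)^h=e^{-16}+o(1)>e^{-17}$. In that case the block is safe by Observation 2, because $Q'_p$ is contained in every earlier set of its run.

Applying $(*)$ to the regular blocks, with $u=\ell/80$ and $\gamma=e^{-17}$, proves the claim with $\eta=e^{-17}/160$. ∎

By Claims 11 and 12, except on a negligible event there are at least $\eta\ell$ safe blocks and fewer than $\eta\ell$ doomed victims. Some safe block $B_p$ then has $w_p$ not doomed.

Move $w_p$ to the front of that block. The first $(p-1)h$ turns are unchanged, and agent 1 goes on to receive $w_p$ and all of $G\cap B_p$. Among her top $ph$ goods, she receives a strict superset of what she receives truthfully. The misreport is therefore beneficial, and it is one of those tried by Algorithm $\mathcal P$.

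Finally, the algorithm runs TTC at most $1+\binom k2$ times. Since $k\le n$, its running time is polynomial. ∎

The failure probability in Theorem 9 tends to zero with $k$, rather than with $n$. This is unavoidable for the task of finding a misreport: by Theorem 7(a), truth wins all of $t_1,\dots,t_k$ with probability $2^{-k}$, and then there is nothing to gain. The probability that truth is optimal thus lies between $2^{-k}$ and $Ce^{-c\sqrt k}$. We leave its exact rate open.

For bounded $k$, Phan and Purcell [14] decide whether a beneficial misreport exists in time $k!\,n^{k+O(1)}$. The two algorithms together cover every endowment size.

**Corollary 13.** *For every fixed $\varepsilon>0$ there is a polynomial-time algorithm for deciding whether a lexicographic agent 1 has a beneficial misreport that may answer "unknown" but never answers incorrectly. In every random market, whatever the value of $k$, it answers "unknown" with probability at most $\varepsilon$.*

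*Proof.* If $Ce^{-c\sqrt k}\le\varepsilon$, run Algorithm $\mathcal P$. Answer "yes" if it finds a misreport and "unknown" otherwise. In the remaining case $k$ is bounded in terms of $\varepsilon$, and we run the algorithm of [14]. ∎
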